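# From Dont-PFN to Do-PFN: Learning a Causal Prior without Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Do-PFN predicts the outcome of an intervention from an observational table. Where the table leaves the causal direction open, the answer comes from a hand-designed prior over causal models. We ask whether this prior could be learned from observational tables alone, each generated by its own unknown graph. In other words, does Dont-PFN, the purely predictive model fitted to the same prior, determine Do-PFN? We prove that it does, for any number of variables, in nonparametric and in linear Gaussian models without hidden confounders. The assumption is that mechanisms are drawn independently from unknown, non-degenerate, compactly supported laws. This extends causal de Finetti identification to environments that share no graph or causal order, and it yields a consistent pre-training procedure that needs no experiments or graph labels. Counterexamples show that compact support and growing table lengths cannot be dropped.

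## 1 Introduction

An observational distribution generally determines a causal graph only up to Markov equivalence. A Bayesian predictor of interventions must therefore weigh graphs that no amount of data from the problem at hand can separate.

Do-PFN (Robertson et al., 2025) is such a predictor. It is pre-trained on simulated structural causal models (SCMs), with a new graph and new mechanisms for every table, and its labels are simulated interventional outcomes. Its authors compare it with a control, Dont-PFN, which is trained on the same prior but sees only observational outcomes. The control predicts interventions much worse.

That comparison shows that the two models compute different functions. It does not show that they contain different information. The distinction matters because observational tables are plentiful, while real interventional labels are scarce. If Dont-PFN determines Do-PFN, then the weights given to indistinguishable graphs can be learned from an unlabeled corpus.

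Robertson et al. motivate their method with the causal de Finetti theorems, which identify a graph from many environments. Those theorems require a single graph common to all environments, whereas Do-PFN redraws the graph for every table. This paper closes that gap.

**Our contributions**

1. **Identification:** Dont-PFN determines the entire causal prior, including the probability of every graph within each Markov equivalence class (Proposition 1). The key is a linear independence theorem for priors attached to different graphs (Proposition 2).
2. **Pre-training without interventions:** Fitting a prior to unlabeled tables and then simulating from it recovers the Do-PFN of the true prior (Proposition 3).
3. **Limits:** Explicit examples show what fails without the assumptions. In particular, a mixture of two directions can be unidentified even when neither component is reversible.

## 2 Background and related work

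**Causal models.** For a directed acyclic graph (DAG), the *family* of node $j$ is $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. Two DAGs are Markov equivalent, written $G\sim H$, if they have the same d-separations. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). A distribution is *faithful* to $G$ if its conditional independences are exactly the d-separations of $G$. Every DAG has a faithful binary distribution (Meek, 1995) and a faithful linear Gaussian one (Spirtes et al., 1993).

**Priors in amortized causal inference.** When a causal quantity is unidentified, its limiting posterior depends on the prior (Robertson et al., 2025; Bellot and Dhir, 2026; Lungu et al., 2026). These analyses take the prior as given. Petrović et al. (2026) measure empirically what interventional training adds to a predictive model.

**Independent mechanisms across environments.** Guo et al. (2023, 2024) identify a shared graph and its causal effects from conditional independences between rows of a table. The idea that independently varying mechanisms reveal direction is the starting point of our work. Mixing over opposite directions generally destroys the independences that they use. Thompson et al. (2026) allow cluster-specific edges but require their union to be acyclic.

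For two variables, Dhir et al. (2024) show that two single-direction priors generate the same data only if each also factorizes in reverse. Dirichlet and normal–Wishart priors are the classical reversible cases (Geiger and Heckerman, 1997, 2002). Section 4 shows that excluding reversible components is not enough to identify a mixture.

**Mixtures.** Saeed et al. (2020) study conditional independences when the rows of one table come from several DAGs. Hall and Zhou (2003) and Allman et al. (2009) identify mixtures of measures that are products in a common coordinate system. Our components are products in different, nonlinearly related coordinate systems, of which one equivalence class on $K$ nodes can contain $K!$.

## 3 Methodology: identifying a causal prior

**Modeling assumptions.** The variables are indexed by $V=\{1,\dots,K\}$. All results hold in each of two models.

- **(NP)** Each $X_j$ takes values in a compact metric space with at least two points and a reference probability measure of full support. A mechanism for $j$ with parents $S$ is any continuous, strictly positive conditional density $\theta_j(x_j\mid x_S)$. This covers categorical, bounded continuous and mixed tables.
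- **(LG)** A mechanism is $X_j=w^\top X_S+\epsilon_j$ with $\epsilon_j\sim\mathcal N(0,s)$, identified with $(w,s)\in\mathbb R^S\times(0,\infty)$.

The mechanisms form an open convex subset $\Theta_{j|S}$ of a closed affine subspace of a separable Banach space, with the supremum norm in (NP). A causal model is $\psi=(G,\theta)$ with $\theta\in\Theta_G=\prod_j\Theta_{j|\mathrm{pa}(j)}$. Its observational density is $p_\psi=\prod_j\theta_j$.

Call a finite measure on such a space *diffuse* if, in (LG), it has a Lebesgue density, or if, in (NP), it gives no mass to the zero set of any nonzero real-analytic function. The first property implies the second.

**Definition.** A prior $\Pi$ over $\psi$ has *independent mechanisms* if it is a finite mixture of components $\delta_G\otimes\mu_1\otimes\dots\otimes\mu_K$. It is *regular* if, in addition, every $\mu_j$ is diffuse and has compact support in $\Theta_{j|\mathrm{pa}(j)}$.

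The laws $\mu_j$ may differ arbitrarily between components, and a graph may have several components. The following choices give regular priors:

- uniform weights on a box and uniform noise variances on a compact interval in $(0,\infty)$;
- any density on conditional probability tables whose entries are bounded away from zero;
- random series $\theta_j\propto\exp\sum_m\xi_me_m(x_j,x_S)$, where the continuous functions $e_m$ have dense span, $\sum_m\|e_m\|_\infty<\infty$, and the $\xi_m$ are independent with densities on $[-1,1]$.

**The two predictors.** Draw $\psi\sim\Pi$ and a table $\mathcal D_n$ of $n$ independent rows from $p_\psi$. The ideal *Dont-PFN* consists of the conditional laws of one column of a new row given its other columns and $\mathcal D_n$, for every column and every $n\ge0$.

Now fix a treatment $T$, a value $t$, an outcome $Y$ and covariates $\mathbf X$, and draw $(\mathbf x,y)$ from $\psi$ under $do(t)$. The ideal *Do-PFN* is the conditional law $q_\Pi(y\mid do(t),\mathbf x,\mathcal D_n)$. Both predictors minimize their pre-training log-loss.

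Robertson et al. record covariates before the intervention. This makes a difference only if $\mathbf X$ contains descendants of $T$. Their target is then a counterfactual, which $\Pi$ also determines once a rule for writing mechanisms as structural equations is fixed.

**Dont-PFN determines Do-PFN.** *Pruning* a model deletes each edge $k\to j$ for which $\theta_j$ does not depend on $x_k$. It changes no observational or interventional distribution.

**Proposition 1.** *Let $\Pi$ be regular and let $\Pi'$ be any prior with independent mechanisms. If they have the same Dont-PFN, then $\Pi'$ equals $\Pi$ after pruning. In particular, they have the same Do-PFN for every query and every context length.*

The proof is in Appendix A. Three comments help to interpret the statement. (i) No regularity is required of the competitor $\Pi'$. (ii) Neither the graphs nor the mechanism laws need to be known. (iii) The graph of an individual table can remain unidentified. What is identified is the population from which the tables come.

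The main ingredient is the following. Let $\mathcal L_G$ be the real linear span of the laws of $p_\psi$ under regular priors with graph $G$.

**Proposition 2.** *If $F_G\in\mathcal L_G$ for every DAG $G$ on $V$ and $\sum_GF_G=0$, then every $F_G=0$.*

The proof, in Appendix B, maximizes suitable statistics over the union of the supports. At a maximum, some graphs still have a mechanism that is free to vary, while the others are confined to a thin set. The two groups therefore cannot cancel.

**Sources of uncertainty.** Robertson et al. distinguish aleatoric uncertainty, epistemic uncertainty and uncertainty due to unidentifiability. Let $\Lambda$ be the law of $p_\psi$ under $\Pi$, and let $\Lambda_G$ be the part contributed by graph $G$. The third kind of uncertainty is described by
$$\Pi(G\mid p)=\frac{d\Lambda_G}{d\Lambda}(p).$$
A longer context does not reduce it. Proposition 1 shows that it is nevertheless a function of the observable law $\Lambda$, so a corpus determines its correct value.

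**Consistency.** Suppose that $\Pi$ has at most $R$ components, where $R$ is known. With one component per graph, the number of DAGs is such a bound.

> **Algorithm 1: Pre-training from unlabeled tables**
>
> 1. Take $N$ tables with $m_N$ rows each, generated by independent draws from $\Pi$.
> 2. Estimate the distribution of each table, using any estimator that takes values in the model and is consistent in its topology. Let $\hat\Lambda_N$ be the empirical law of the estimates.
> 3. Among priors with independent mechanisms and at most $R$ components, measurably choose $\hat\Pi_N$ whose law of $p_\psi$ minimizes the bounded-Lipschitz distance to $\hat\Lambda_N$ up to $1/N$.
> 4. Fit Do-PFN to interventions simulated from $\hat\Pi_N$.

Smoothed frequencies, for categorical data, and regularized sample covariances are examples for step 2.

**Proposition 3.** *Let $\Pi$ be regular and $m_N\to\infty$. For every query and every $n$,*
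$$\mathbb E_{(\mathbf x,\mathcal D_n)\sim\Pi}\ \mathrm{TV}\big(q_{\hat\Pi_N}(\cdot\mid do(t),\mathbf x,\mathcal D_n),\ q_\Pi(\cdot\mid do(t),\mathbf x,\mathcal D_n)\big)\longrightarrow0$$
*in probability as $N\to\infty$.*

The proof is in Appendix C. The algorithm does not need to know the supports of the mechanism laws.

## 4 Case studies

The first three examples use the graphs $T\to Y$ and $Y\to T$.

**An identified prior with unidentified tables.** In (LG), choose $T\to Y$ with probability $\pi\in(0,1)$. Draw the weight uniformly from $[-1,1]$ and both noise variances uniformly from $[1,2]$, all independently. The forward map from parameters to the covariance $\Sigma$ has Jacobian $\Sigma_{TT}$, and the backward map has Jacobian $\Sigma_{YY}$. On the overlap of the two supports, which has positive probability, the posterior odds of $T\to Y$ given $\Sigma$ are
$$\frac{\pi\,\Sigma_{YY}}{(1-\pi)\,\Sigma_{TT}}.$$
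No table in the overlap reveals its direction, but Proposition 1 recovers $\pi$ and these odds.

**Compact support cannot be dropped.** Let $T$ and $Y$ be binary, with $u=P(T=1)$ and $v=P(Y=1)$. For $c\in[-2,2]$, define $\Pi_c$ as follows. The forward component gives $u$ the unnormalized density $\frac12+cu(1-u)$, and the backward component gives $v$ the unnormalized density $\frac12-cv(1-v)$. All conditional probabilities are independent and uniform on $(0,1)$.

The Jacobians onto the probability simplex are $u(1-u)$ and $v(1-v)$. Hence $\Lambda$ has density
$$\Big(\frac1{2u(1-u)}+c\Big)+\Big(\frac1{2v(1-v)}-c\Big),$$
which does not depend on $c$. Yet $\Pi_c(T\to Y)=\frac12+\frac c6$ ranges from $\frac16$ to $\frac56$. After the single row $(T,Y)=(1,1)$,
$$q_{\Pi_c}(Y=1\mid do(1),\mathcal D_1)=4\Big[\tfrac13\big(\tfrac14+\tfrac c{12}\big)+\tfrac12\big(\tfrac16-\tfrac c{20}\big)\Big]=\tfrac23+\tfrac c{90}.$$

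So the familiar uniform prior $\Pi_0$ is unidentified, although neither of its components factorizes in reverse. Restricting its parameters to $[\delta,1-\delta]$ makes it identified for every $\delta\in(0,\frac12)$.

**No fixed table length suffices.** Give the root probability a Beta$(2,2)$ law and the conditional probabilities uniform laws. Both directions then produce the uniform law on the simplex.

Fix $m\ge2$. Restrict each of these one-dimensional densities to $[\delta,1-\delta]$, and multiply it by the polynomial of degree at most $m$ that restores its moments of orders $0,\dots,m$. The moment matrix is invertible and continuous in $\delta$, so this polynomial tends to $1$ as $\delta\to0$ and is eventually positive.

We obtain two regular priors, one entirely forward and one entirely backward, that agree on all tables with at most $m$ rows. Their answers to the preceding query are $\frac23$ and $\frac35$.

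**Unrestricted hidden structure.** A hidden root with law $p\sim\Lambda$, whose coordinates the columns copy, reproduces any Dont-PFN with no effects between columns. Arbitrary infinite mixtures also destroy identification, since every prior is a mixture of point masses.

## 5 Discussion

We showed that interventional labels add no information about a regular causal prior beyond what its observational tables contain. This holds even when every table has its own graph. Three limitations remain.

First, the theorem assumes causal sufficiency and finitely many components. It does not cover the exact simulator of Robertson et al., which has hidden nodes, shared noise scales and a low-dimensional family of nonlinear mechanisms.

Second, Proposition 3 gives neither a rate nor an efficient algorithm. Interventional labels may still save a great deal of data and computation.

Third, we do not know whether fast tail decay, as in logistic-normal priors, can replace compact support.

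To conclude, the weights that a causal foundation model gives to observationally equivalent explanations need not be a design choice. Under the stated assumptions, they can be estimated from data in which nobody intervened.

## A Proof of Proposition 1

### A.1 Mathematical framework

Let $\mathcal P$ be the Polish space of all joint distributions in the model: positive continuous densities, or positive definite covariance matrices. Let $M_G\subset\mathcal P$ contain those that factorize according to $G$, and $M_G^*\subset M_G$ those that are faithful to $G$. Both sets depend only on the equivalence class of $G$, and the sets $M_G^*$ of different classes are disjoint.

The map $\theta\mapsto\prod_j\theta_j$ is an analytic homeomorphism from $\Theta_G$ onto the closed set $M_G$. Its inverse takes conditionals and extends analytically to $\mathcal P$.

Part (b) of the next lemma is a version of typical faithfulness (Meek, 1995; Boeken et al., 2024).

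**Lemma 1.** *(a) Diffuseness is preserved by products and by the coordinate change $\Theta_G\to\Theta_H$ for $G\sim H$. (b) Under a diffuse measure on $\Theta_G$, almost every distribution lies in $M_G^*$. (c) The random series of Section 3 have diffuse, compactly supported laws.*

*Proof.* (a) In (LG) the claim about products is immediate. In (NP), let $f$ be analytic with $f(a_0,b_0)\ne0$. Then $f(a,b_0)\neq0$ for almost every $a$, and for each such $a$ we have $f(a,b)\ne0$ for almost every $b$. In both models the coordinate change is an analytic diffeomorphism.

(b) Each conditional independence is a system of analytic equations, so it suffices to exhibit one faithful distribution. In (LG) this is the result cited in Section 2.

In (NP), choose for each $j$ continuous densities $g_{j0},g_{j1}$ with disjoint supports, and a continuous function $c_j$ into $[0,1]$ that equals $b$ on the support of $g_{jb}$. Start from a faithful binary network. Let mechanism $j$ read each parent as an independent Bernoulli$(c_k(x_k))$ bit, generate a bit $b$ by the binary mechanism, and output a draw from $g_{jb}$. The bits can be recovered from the outputs, so the result is faithful. Mixing each mechanism with a small multiple of the constant density makes it positive and preserves the finitely many dependences.

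(c) The law is carried by a continuous image of $[-1,1]^{\mathbb N}$, which is compact. A nonzero analytic function of $\theta_j$ is a nonzero analytic function $f$ of the unnormalized log-density. Since the $e_m$ have dense span, at every point some iterated derivative of $f$ along the $e_m$ is nonzero. Thus $\{f=0\}$ is covered by countably many sets $\{\partial^\nu f=0,\ \partial_m\partial^\nu f\ne0\}$. Such a set meets each line in direction $e_m$ in countably many points. Conditioning on all coefficients except $\xi_m$ shows that it is null. ∎

### A.2 The proof

Splitting each mechanism law according to its set of active parents shows that pruning preserves independence of mechanisms. We may therefore assume that $\Pi'$ is pruned.

**1. Dont-PFN determines $\Lambda$.** If two positive densities have the same full conditionals, their ratio depends on no coordinate, so they agree almost everywhere. Hence Dont-PFN determines the law of a new row given $\mathcal D_n$. By the chain rule it determines the law of an infinite table. The de Finetti mixing measure is unique, so $\Pi$ and $\Pi'$ have the same $\Lambda$.

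By Lemma 1, $\Lambda$ is carried by the sets $M_H^*$. Its restriction $\Lambda_{[H]}=\sum_{G\sim H}\Lambda_G$ to $M_H^*$ is diffuse in the coordinates $\Theta_H$.

**2. The components of $\Pi'$ are faithful.** Take a component of positive weight with graph $G$, and let $\nu$ be its law of $p_\psi$. Then $\nu\le C\Lambda$ for some $C$. Suppose that $\nu(M_H^*)>0$. We show that $H\sim G$.

Some member of $M_G$ is faithful to $H$, so every d-separation of $G$ holds in $H$. In particular, the skeleton of $H$ is contained in that of $G$.

Suppose that $k\to j$ in $G$ while $k$ and $j$ are non-adjacent in $H$. Then $X_k\perp X_j\mid X_S$ holds throughout $M_H$ for some set $S$. For $p,p'\in\mathcal P$, let $h(p,p')\in M_G$ take the conditional of $j$ given $\mathrm{pa}_G(j)$ from $p$, and all other conditionals from $p'$.

If $p,p'$ are independent draws from $\nu$, then $p$, $p'$ and $h(p,p')$ all lie in $M_H^*$ with positive probability. To see this, view $M_H^*\cap M_G$ as a set $E$ of pairs $(\theta_j,\theta_{-j})$ under a product measure. The probability is the integral over $E$ of the product of the measures of the two sections of $E$ through a point. Both factors are positive almost everywhere on $E$.

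The analytic equations stating that $X_k\perp X_j\mid X_S$ under $h(p,p')$ thus hold on a set of positive $\Lambda_{[H]}\otimes\Lambda_{[H]}$-measure. By diffuseness they hold on all of $M_H\times M_H$.

Since $\Pi'$ is pruned, we can choose $p\in M_H$ whose conditional of $j$ given $\mathrm{pa}_G(j)$ depends on $x_k$. Let $p'$ be any distribution with independent coordinates, which lies in $M_H$.

- In (LG), the conditional covariance of $X_k$ and $X_j$ given $X_S$ under $h(p,p')$ is $w_k\operatorname{Var}X_k\ne0$.
- In (NP), the average of $p(x_j\mid x_{\mathrm{pa}_G(j)})$ under $p'$ over the parents outside $S\cup\{k\}$ does not depend on $x_k$. Letting the factors of $p'$ tend to point masses shows that the conditional itself does not depend on $x_k$.

Both cases are contradictions, so the skeletons agree. For an unshielded triple, take a set that d-separates its ends in $G$, and hence in $H$. In either graph the middle node is a collider exactly when it lies outside this set. So $G\sim H$.

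**3. Conclusion.** We now have $\nu\le C\Lambda_{[G]}$. Hence $\nu$ is diffuse and compactly supported in the coordinates $\Theta_G$, and so are its marginals. Thus $\Pi'$ is regular. Writing $\Lambda'_G$ for its contribution from graph $G$, Proposition 2 applies to $F_G=\Lambda_G-\Lambda_G'$ and gives $\Lambda_G=\Lambda'_G$ for all $G$. Since $(G,p_\psi)$ determines $\psi$, we get $\Pi'=\Pi$. ∎

## B Proof of Proposition 2

### B.1 Two lemmas on supports

Ruling out linear relations by examining the edge of a support is a classical device (see, for example, Heil et al., 1996). We need a version for many coordinate systems at once.

**Lemma 2.** *Let $F=\sum_r\alpha_r\otimes\beta_r$ be a finite sum of products of finite signed measures on separable metric spaces $A$ and $B$. Let $W=\operatorname{span}\{\beta_r\}$.*

*(a) Each section $\{b:(a,b)\in\operatorname{supp}F\}$ is a finite union of supports of members of $W$.*

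*(b) For any $Z\subset B$ and $f:Z\to\mathbb R$, the quantity $\sup\{f(b):b\in Z\cap\operatorname{supp}\beta\}$ takes finitely many values as $\beta$ ranges over $W$.*

*Proof.* (a) For an open set $U\ni a$, let $W_U\subset W$ be spanned by the measures $F(E\times\cdot)$ with $E\subset U$ Borel. Choose $U$ to minimize $\dim W_U$, so that smaller neighborhoods give the same space. Then $(a,b)\notin\operatorname{supp}F$ exactly when all members of a basis of $W_U$ vanish near $b$.

(b) The $\beta$ for which the supremum is at most $c$ form a subspace. These subspaces increase with $c$, strictly at every attained value, and $W$ is finite-dimensional. ∎

**Lemma 3.** *Let $J$ be finite and $i\in J$. Let $S_j$, $j\in J$, be compact subsets of a metric space with $S_j\subset\bigcup_{k\ne j}S_k$, each partitioned into sets called slices. For $j\ne i$, let $\ell_j$ be a continuous function, and let $E_j$ be the set of points of $S_j$ that maximize $\ell_j$ on their own slice. Suppose that for all $j\ne i$, all $k\ne j$ and every slice $L$ of $S_k$:*

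*(i) $\ell_j$ is constant on $L$;*

*(ii) $L\setminus E_j$ is dense in $L$.*

*Then every $S_j$ is empty.*

*Proof.* We use induction on $|J|$. If $J=\{i\}$, the covering condition gives $S_i=\emptyset$.

Otherwise suppose that $\bigcup_kS_k\neq\emptyset$. Pick $j\ne i$ and let $Z$ be the set of maximizers of $\ell_j$ on this union. For $k\ne j$, the set $S_k'=S_k\cap Z$ is compact and, by (i), a union of slices. Some $S'_k$ is nonempty, since each point of $Z$ lies in at least two of the original sets.

We have $S_j\cap Z\subset E_j$. Hence $S_k'\setminus E_j$ is contained in the closed set $\bigcup_{l\ne j,k}S_l'$, and by (ii) so is $S_k'$. The family $(S_k')_{k\ne j}$ therefore satisfies all the hypotheses, contradicting the induction hypothesis. ∎

### B.2 The proof

We use induction on $K$, the case $K=1$ being trivial. By Lemma 1(b), we may restrict the relation to one equivalence class, with common model $M=M_G$. Fix $G_0$ in the class and a sink $i$ of $G_0$. It suffices to show that $F_{G_0}=0$.

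**1. Sorting the graphs.** Let $Q$ consist of $i$ and its neighbors. Every $G$ in the class has two properties.

*(P1) Each family containing $i$ is contained in $Q$.* Otherwise $G$ has a v-structure $i\to l\leftarrow k$, which $G_0$ cannot have.

*(P2) Exactly one node $j$ has $\mathrm{fa}(j)=Q$.* Let $j$ be the last node of $Q$ in a topological order of $G$. If $j=i$, its family is $Q$. Otherwise $i\to j$. Every other $k\in Q$ is then adjacent to $j$, since otherwise $j\to i\leftarrow k$ would be a v-structure of $G_0$ and hence of $G$. So $\mathrm{fa}(j)\supset Q$, with equality by (P1). Acyclicity gives uniqueness.

Call $j$ the *type* of $G$. The graphs of type $i$ are those in which $i$ is a sink. Let $J\subset Q$ be the set of types, and let $F_j$ be the sum of $F_G$ over graphs of type $j$. Then $\sum_jF_j=0$. Steps 2–4 show that every $F_j=0$, for which we may assume $|J|\ge2$.

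**2. Coordinates shared within a type.** For $j\in J$ and $p\in M$, let $a_j(p)$ be the conditional of $X_j$ given $X_{Q\setminus j}$. Fix a reference mechanism $a_j^\circ$ and put $b_j(p)=p\,a_j^\circ/a_j(p)\in M$.

In every graph of type $j$, the coordinate $a_j$ is the mechanism of $j$, and $b_j$ is a homeomorphic encoding of the remaining mechanisms. Thus $(a_j,b_j)$ identifies $M$ with a product space, on which
$$F_j=\sum_r\alpha_{jr}\otimes\beta_{jr}.$$
Up to scalars, each $\alpha_{jr}$ is diffuse, and each $\beta_{jr}$ is a product of diffuse measures in the coordinates of some graph of type $j$. All of them have compact support.

**3. The linear Gaussian model.** Let $S_k=\operatorname{supp}F_k$, with slices obtained by fixing $b_k$. These sets satisfy the covering condition of Lemma 3 because $\sum_kF_k=0$.

Put $\ell_j=\operatorname{Var}X_j$. On a slice of $S_k$ the law of the parents $X_{Q\setminus k}$ is fixed, which gives (i).

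On a slice of $S_j$, write $a_j=(w,s)$. Then $\ell_j=s+w^\top\operatorname{Cov}(X_{Q\setminus j})w$, with the covariance fixed. At a point of $E_j$, the value $s$ is therefore maximal in its slice for the given $w$. Lemma 2, with the factors exchanged, leaves finitely many possible values of $s$ for each $w$, over all slices together.

The set $S_j\setminus E_j$ is σ-compact: it is the union over $m$ of the points that can be improved within their slice by at least $1/m$. So $a_j(E_j)$ is a continuous image of a Borel set and is Lebesgue measurable. By Fubini's theorem it is null.

Now fix a slice of $S_k$ with $k\ne j$, and put $z=X_{Q\setminus\{j,k\}}$. The regression of $X_j$ on $z$ has fixed coefficients $g$ and fixed residual variance $v$. Let $a_k=(u,c,s)$ list the coefficient of $X_j$, the coefficients of $z$ and the noise variance. Let $a_j=(u',c',s')$ be the corresponding list for $X_j$ given $(X_k,z)$. Then
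$$u'=\frac{uv}{u^2v+s},\qquad s'=\frac{sv}{u^2v+s},\qquad c'=g-u'(ug+c).$$
For $u\ne0$ this map has the smooth inverse
$$u=\frac{1-s'/v}{u'},\qquad s=\frac{us'}{u'},\qquad c=\frac{g-c'}{u'}-ug.$$
Hence $E_j$ meets the slice in a Lebesgue-null set of values $a_k$. By Lemma 2(a), the slice is a union of supports of absolutely continuous measures, which gives (ii). Lemma 3 yields $F_j=0$ for all $j$.

**4. The nonparametric model.** Label two points of each state space $0$ and $1$. Let $1_U$ be the configuration with ones on $U$ and zeros elsewhere, and define
$$\Delta_Sf=\sum_{U\subset S}(-1)^{|S\setminus U|}f(1_U).$$
This vanishes if $f$ does not depend on some coordinate in $S$. By (P1) and (P2),
$$\kappa(p):=\Delta_Q\log p=\Delta_Q\log a_j(p)\qquad\text{for every }j\in J.$$
As a function of $a_j$, this is analytic and nonzero: it equals $1$ at $a_j\propto\exp\prod_{l\in Q}c_l(x_l)$, for continuous $c_l$ with $c_l(0)=0$ and $c_l(1)=1$. So $\{\kappa=0\}$ is null for every $F_j$.

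It therefore suffices to treat the restrictions of the $F_j$ to $\{|\kappa|\ge\varepsilon\}$ for each $\varepsilon>0$. These still sum to zero and retain the form in step 2, since only the factors $\alpha_{jr}$ are restricted. Let $S_k$ be their supports, with slices now obtained by fixing $a_k$. For $j\ne i$ put
$$\ell_j=\Delta_{Q\setminus j}\log p.$$

*Condition (i).* Consider a graph of type $k\ne j$. A family containing $Q\setminus j$ contains $i$, so by (P1) it is $Q$ or $Q\setminus j$. If $\mathrm{fa}(l)=Q\setminus j$, then $k$ and $l$ would be parents of each other. So only the family of $k$ contributes, and $\ell_j=\Delta_{Q\setminus j}\log a_k$ is constant on slices of $S_k$.

*Condition (ii).* In the coordinates of type $j$,
$$\ell_j=\varphi(a_j)+\lambda(b_j),\qquad \varphi(a)=\Delta_{Q\setminus j}\log a,\qquad\lambda(b)=\Delta_{Q\setminus j}\log(b/a_j^\circ).$$
By Lemma 2, $\lambda(b_j)$ takes finitely many values on $E_j$. Let $L$ be a slice of $S_k$ with $k\ne j$. Since $\ell_j$ is constant on $L$, the function $\varphi(a_j)$ takes finitely many values on $L\cap E_j$.

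We claim that $\varphi(a_j)$ is not constant when $a_k$ is held at its value on $L$ and $b_k$ ranges over its whole space. Put $z=x_{Q\setminus\{j,k\}}$. Bayes' rule gives
$$a_j(x_j\mid x_k,z)=\frac{a_k(x_k\mid x_j,z)\,p(x_j\mid z)}{p(x_k\mid z)}.$$
The factor $p(x_j\mid z)$ does not depend on $x_k$, so
$$\varphi(a_j)=\Delta_{Q\setminus j}\log a_k(x_k\mid0,z)-\Delta_{Q\setminus j}\log p(x_k\mid z).$$
In a graph of type $k$, let all mechanisms other than $a_k$ ignore their parents, and let the law of $X_j$ tend to the point mass at $c\in\{0,1\}$. Then $p(x_k\mid z)\to a_k(x_k\mid c,z)$. Hence $\varphi(a_j)$ tends to $0$ for $c=0$ and to $-\kappa\ne0$ for $c=1$. This proves the claim.

For every graph of type $k$, the function $\varphi(a_j)$ is thus analytic and non-constant in the mechanisms other than $a_k$. Its level sets are null for every $\beta_{kr}$. By Lemma 2(a), the complement of finitely many of them is dense in $L$, which gives (ii). Lemma 3 again yields $F_j=0$ for all $j$.

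**5. Removing the sink.** In particular $F_i=0$. The graphs $G$ of type $i$ give distinct DAGs $G-i$ on $V\setminus\{i\}$. In the coordinates $(a_i,p_{V\setminus i})$, write
$$F_G=\sum_r\alpha_r\otimes F_{G,r},\qquad F_{G,r}\in\mathcal L_{G-i},$$
where the $\alpha_r$ are a basis for the span of the finitely many laws of $a_i$ that occur. Then $F_i=0$ gives $\sum_GF_{G,r}=0$ for each $r$. By induction every $F_{G,r}=0$, and hence $F_{G_0}=0$. ∎

## C On the consistency of Algorithm 1

**1. The observational laws converge.** The empirical law of the $N$ true distributions converges weakly to $\Lambda$ almost surely, by Varadarajan's theorem. By consistency and dominated convergence, $\mathbb E\min(1,\|\hat p-p\|)\to0$ for the estimate $\hat p$ of a table's distribution $p$. Hence $\hat\Lambda_N\to\Lambda$ in probability. Since $\Pi$ is a candidate in step 3, the law of $p_\psi$ under $\hat\Pi_N$ also tends to $\Lambda$ in probability.

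By the subsequence criterion, it remains to treat a deterministic sequence $\Pi_N$, with at most $R$ components each, whose laws of $p_\psi$ converge to $\Lambda$.

**2. Limits of the priors.** Every subsequence has a further subsequence along which the graphs of the components are constant and their weights converge. The laws of $p_\psi$ are tight by Prokhorov's theorem. So are those of any component with positive limiting weight.

Mechanisms are continuous functions of $p_\psi$, so the mechanism laws of these components are tight as well. Along a further subsequence, $\Pi_N$ therefore converges weakly to a prior $\Pi'$ with independent mechanisms and observational law $\Lambda$. By Proposition 1, $\Pi'$ equals $\Pi$ after pruning.

**3. The predictions converge.** By Scheffé's lemma, the law of $(\mathcal D_n,\mathbf x,y)$ given $\psi$ is continuous in $\psi$ in total variation. It is unchanged by pruning. Skorokhod's representation theorem then shows that its mixture under $\Pi_N$ converges in total variation to its mixture under $\Pi$. This holds along a further subsequence of every subsequence, and hence along the whole sequence.

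Finally, the expected total variation between two conditional laws is at most twice the total variation between the joint laws. This proves Proposition 3. ∎
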